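\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\T}{^{\rm T}}

\begin{document}

\title{Exact Convergence Conditions for Opinion Dynamics With State-Dependent Susceptibility in Undirected Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies opinion dynamics on undirected signed networks with no restriction on the eigenvalues of the system matrix. Each susceptibility is a Lipschitz function of the agent's own opinion, and we consider the solutions that stay in the opinion cube. We give two necessary and sufficient conditions for all these solutions to converge to a point. A given network has this property for all susceptibilities if and only if it satisfies an explicit rank condition. A susceptibility profile $a$, together with all profiles within a constant factor of it, has this property on all networks if and only if either $|s-e|/a(s)$ is integrable near each zero $e$ that bounds an interval where $a>0$, or $a$ vanishes at most at the neutral opinion. Stubborn positives and stubborn extremists fall under the first alternative, and stubborn neutrals under the second. When a condition fails, we construct opinions that oscillate forever although the dynamics has a monotone energy. Finally, for stubborn extremists and a nonsingular system matrix with exactly one positive eigenvalue, almost every solution converges to one of two opposite states. We give conditions under which these states are unanimous.
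\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hether} the opinions in a social network eventually settle is the first question asked of a model of opinion formation. In the DeGroot model \cite{degroot}, agents average the opinions of their neighbors. The Friedkin-Johnsen model \cite{fj} gives each agent a fixed susceptibility to persuasion. Amelkin et al.\ \cite{amelkin} let the susceptibility depend on the current opinion. They singled out three scenarios, stubborn positives, stubborn neutrals and stubborn extremists, and analyzed them on cooperative networks.

Antagonistic relations are represented by negative edges. Linear dynamics on such networks lead to bipartite consensus under structural balance \cite{altafini13}, and to unanimity under eventual positivity \cite{altafini15}. Zhai and Zheng \cite{zhai} combined negative edges with state-dependent susceptibility. They studied the three scenarios when the system matrix is a shifted eventually positive matrix with no eigenvalue in the open right half-plane, and they left open the case of unrestricted eigenvalues. That case includes the networks in which social influence outweighs forgetting, so that opinions are amplified.

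On an undirected network the model is a gradient system of Cohen-Grossberg type \cite{cohen}. Bounded solutions therefore approach the set of equilibria, and they converge if the equilibria are isolated. However, continua of equilibria appear already with unit weights and forgetting factors. The usual tool for them, the {\L}ojasiewicz inequality \cite{absil}, requires a nondegenerate metric, whereas susceptibilities vanish at stubborn opinions. Several special cases are understood. The theorem of Losert and Akin \cite{losert} on symmetric replicator dynamics is the model for the exact stubborn positives and stubborn extremists profiles. Convex objectives are treated in \cite{alvarez}. For nonconvex quadratics there are discrete-time convergence results for power-type scalings of order below two \cite{tbs} and for Dikin's algorithm \cite{tseng}. In the other direction, a specially built nonseparable metric can destroy convergence \cite{bolte}. To our knowledge, no exact condition has been given, either on the network or on the susceptibility.

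In this paper, we give both conditions for undirected signed networks and for solutions that stay in the opinion cube. Theorem~\ref{thm1} shows that a network is convergent for all Lipschitz susceptibilities exactly when it satisfies a rank condition. The condition can fail on a path with four agents. Theorem~\ref{thm4} classifies the susceptibility profiles that, along with all comparable profiles, are convergent on every network. There are two families. One is defined by an integral test and contains stubborn positives and stubborn extremists. The other consists of the profiles that are positive away from the neutral opinion. Theorem~\ref{thm5} then identifies the limit for stubborn extremists when the system matrix is nonsingular with one positive eigenvalue. This yields unanimity in a range of forgetting factors that \cite{zhai} excludes.

The proofs use no analyticity. We first show that a nonconvergent solution must repeatedly cross a small ball under the push of agents who are already close to a stubborn opinion. Each of the conditions above rules out these crossings for a different reason. The hardest case is that of stubborn neutrals, where we construct a bounded convex function of time as a maximum of finitely many locally convex ones.

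Section~\ref{sec2} fixes the notation and states the problem. Section~\ref{sec3} contains the theorems and their proofs, Section~\ref{sec4} gives two examples, and Section~\ref{sec5} concludes. The Appendix collects three facts about symmetric matrices.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\supp z=\{i\mid z_i\ne0\}$. Vector inequalities are entrywise. For index sets $S$ and $R$, $z_S$ is a subvector, $E_{SR}$ is a submatrix, and $E_{S\bullet}$ consists of the full rows of $E$ indexed by $S$. A matrix $B$ is eventually positive if all its sufficiently high powers have positive entries. In that case its spectral radius $\rho(B)$ is a simple eigenvalue with a positive eigenvector $v_r$ \cite{noutsos}.

\subsection{Problem Statements}

The model of \cite{zhai} is
\begin{equation}\label{model}
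\dot x_i=a_i(x_i)\bigg(-\sigma_ix_i+\sum_{j=1}^Nb_{ij}x_j\bigg),\quad i=1,\dots,N.
\end{equation}
Here $\sigma_i>0$ is a forgetting factor and $a_i:[-1,1]\to[0,1]$ is a Lipschitz susceptibility. The adjacency matrix $B=[b_{ij}]$ has zero diagonal and entries of either sign. \emph{Throughout, $B$ is symmetric.} Put
\[
E=B-\diag\{\sigma_1,\dots,\sigma_N\},\qquad g(x)=Ex.
\]
A \emph{trajectory} is a solution of (\ref{model}) on $[0,\infty)$ with values in $[-1,1]^N$. We ask when every trajectory converges to a point.

\begin{definition}
An index set $S$ is \emph{resonant} if $E_{SS}$ has a one-dimensional kernel. Let $k$ span this kernel, extend it by zero to $\mathbb R^N$, and put $J=\supp(Ek)$. The network satisfies the \emph{rank condition} if every resonant set obeys
\begin{equation}\label{rank}
\rank E_{(S\cup J)\bullet}\le |S|+1 .
\end{equation}
\end{definition}

The sets $S$ and $J$ are disjoint. The group $S$ can shift its opinions along $k$ without any restoring force, and $J$ consists of the agents who feel that shift.

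\begin{definition}
A susceptibility $a$ satisfies the \emph{integral condition} if, for each connected component $\mathcal I$ of $\{a>0\}$ and each endpoint $e$ of $\mathcal I$ with $a(e)=0$,
\begin{equation}\label{int}
\int_{\{s\in\mathcal I\,\mid\,|s-e|<\varepsilon\}}\frac{|s-e|}{a(s)}\,ds<\infty
\quad\text{for some }\varepsilon>0.
\end{equation}
\end{definition}

\begin{definition}
A susceptibility $\tilde a$ is \emph{comparable} with $a$ if $a/C\le\tilde a\le Ca$ for some $C\ge1$. The profile $a$ is \emph{safe} if every trajectory converges, for every undirected signed network, all forgetting factors, and all $a_1,\dots,a_N$ comparable with $a$.
\end{definition}

\section{Analysis of Opinion Dynamics Without Eigenvalue Restrictions}\label{sec3}

We begin with facts that hold for any trajectory $x(t)$. The energy $f(x)=\frac12x\T Ex$ satisfies $\dot f=\sum_ia_i(x_i)g_i(x)^2\ge0$. By the LaSalle invariance principle, the $\omega$-limit set $\Omega$ consists of equilibria, and $f$ has a constant value $f^*$ on it.

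Call agent $i$ \emph{frozen} if $a_i(x_i(0))=0$. Its opinion is then constant. For any other agent, $x_i(t)$ stays in the component $\mathcal I_i$ of $\{a_i>0\}$ that contains $x_i(0)$, and we define
\[
y_i(t)=\int_{x_i(0)}^{x_i(t)}\frac{ds}{a_i(s)},\qquad\text{so that}\quad \dot y_i=g_i(x).
\]
Since $a_i$ is Lipschitz, $y_i\to+\infty$ along any sequence of times on which $x_i$ tends to an upper endpoint that does not belong to $\mathcal I_i$. At such a lower endpoint, $y_i\to-\infty$. If $k$ is supported on nonfrozen agents, the symmetry of $E$ gives
\begin{equation}\label{Y}
Y_k(t):=\sum_{i\in\supp k}k_iy_i(t),\qquad \dot Y_k=(Ek)\T x.
\end{equation}
For $z\in\Omega$, let $U(z)$ be the set of nonfrozen agents with $z_i\in\mathcal I_i$, and let $M(z)=\supp(Ez)$. These sets are disjoint because $z$ is an equilibrium.

\begin{lemma}\label{lem1}
Suppose that $x(t)$ does not converge, and let $\mathcal O$ be a nonempty relatively open subset of $\Omega$. There is $p\in\mathcal O$ such that the following hold for every sufficiently small $r>0$. Write $U=U(p)$, $M=M(p)$ and $\mathcal B=\{z\mid\|z-p\|\le r\}$.
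\begin{enumerate}[1)]
\item There is $\delta>0$ with $|g_j|\ge\delta$ on $\mathcal B$ for all $j\in M$. Every $z\in\Omega\cap\mathcal B$ has $\supp(z-p)\subset U$ and $M(z)=M$.
\item There are intervals $[s_n,t_n]$ with $s_n\to\infty$ on which $x(t)\in\mathcal B$, such that $x(s_n)\to p$ and $x(t_n)\to q$, where $\|q-p\|=r$. For $j\notin U$, $\max_{[s_n,t_n]}|x_j-p_j|\to0$.
\item The vector $k=q-p$ has $\supp k\subset U$ and $\supp(Ek)\subset M$. The difference $Y_k(t_n)-Y_k(s_n)$ has a positive limit, and
\begin{equation}\label{push}
\liminf_{n\to\infty}\int_{s_n}^{t_n}\sum_{j\in M}|x_j(t)-p_j|\,dt>0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Choose $p\in\mathcal O$ to maximize $|U(p)|+|M(p)|$. For $z\in\Omega$ near $p$ we have $U(z)\supset U$ and $M(z)\supset M$, so both inclusions are equalities. If $i\notin U$, then either $i$ is frozen or $z_i$ and $p_i$ are nearby endpoints of $\mathcal I_i$. In both cases $z_i=p_i$. The bound on $g_j$ follows from continuity.

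2) Since $\Omega\ne\{p\}$, we may take $r$ so small that $\Omega\not\subset\mathcal B$. Choose $s_n\to\infty$ with $x(s_n)\to p$, and let $t_n$ be the first later time with $\|x(t_n)-p\|=r$. Along a subsequence, $x(t_n)\to q$. For any $\tau_n\in[s_n,t_n]$, all limit points of $x(\tau_n)$ lie in $\Omega\cap\mathcal B$. Hence the last assertion follows from 1).

3) The statements on supports follow from 1). Moreover,
\[
Y_k(t_n)-Y_k(s_n)\to\sum_{i\in U}(q_i-p_i)\int_{p_i}^{q_i}\frac{ds}{a_i(s)}>0.
\]
Since $k\T Ep=0$, (\ref{Y}) gives $\dot Y_k=\sum_{j\in M}(Ek)_j(x_j-p_j)$. This proves (\ref{push}).
\end{IEEEproof}

\subsection{The Exact Condition on the Network}

\begin{theorem}\label{thm1}
Every trajectory of (\ref{model}) converges for every choice of Lipschitz susceptibilities if and only if the network satisfies the rank condition.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} Suppose that a trajectory does not converge, and apply Lemma~\ref{lem1} with $\mathcal O=\Omega$. The vector $(q-p)_U$ lies in $\ker E_{UU}$. By Lemma~\ref{lem2} in the Appendix, $q-p$ is a linear combination of vectors $k$, each of which belongs to a resonant set $S\subset U$ and satisfies $(Ek)_U=0$. We show that $Y_k$ is monotone for each such $k$.

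Put $c=Ek$ and $J=\supp c$, so that $J\cap U=\varnothing$. Let $J'$ be the set of nonfrozen agents in $J$. Since $c\T p=k\T Ep=0$,
\begin{equation}\label{terms}
\dot Y_k=\sum_{j\in J'}c_j\,(x_j(t)-p_j).
\end{equation}
For $j\in J'$, $p_j$ is an endpoint of $\mathcal I_j$ that does not belong to $\mathcal I_j$. Thus each term in (\ref{terms}) has a fixed sign for all $t\ge0$. Also, $y_j(s_n)$ diverges with the sign of $p_j-x_j$.

Take $j,l\in J'$. By the rank condition and Lemma~\ref{lem3}, the linear form $g_j/c_j-g_l/c_l$ vanishes wherever $g_S=0$. It therefore equals $\sum_{i\in S}\mu_ig_i$ for some constants $\mu_i$. Integration gives
\[
\frac{y_j(t)}{c_j}-\frac{y_l(t)}{c_l}=\sum_{i\in S}\mu_iy_i(t).
\]
The right side is bounded along $s_n$, because $S\subset U$. Hence $y_j(s_n)/c_j$ and $y_l(s_n)/c_l$ diverge with the same sign. It follows that all terms in (\ref{terms}) have the same sign, so $Y_k$ is monotone.

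Each $Y_k$ is also bounded along $s_n$, and therefore converges. Then $Y_{q-p}$ converges, contrary to Lemma~\ref{lem1}.

\emph{Necessity.} Let a resonant set $S$ violate (\ref{rank}). Normalize $\|k\|=1$ and put $c=Ek$. By Lemma~\ref{lem3}, there are $j,l\in J$ and a vector $z$ with $g_S(z)=0$ and $g_j(z)/c_j>g_l(z)/c_l$. Adding a multiple of $k$ to $z$ shifts both ratios by the same amount. After rescaling, we obtain $p$ with $\|p\|\le\frac12$ and
\begin{equation}\label{signs}
g_S(p)=0,\qquad g_j(p)/c_j>0>g_l(p)/c_l .
\end{equation}
Set $a_i\equiv1$ for $i\in S$. For $i\notin S\cup\{j,l\}$, set $a_i\equiv0$ and $x_i\equiv p_i$. For a small $\varepsilon\in(0,\frac14)$ and $t\ge1$, prescribe
\[
x_j(t)=p_j-\frac1{c_jt},\qquad
x_l(t)=p_l+\frac{1+\varepsilon\cos\ln t}{c_lt}.
\]
The equation for $w=x_S-p_S$ becomes $\dot w=E_{SS}w+\beta(t)$, where $\beta(t)\to0$ and $k_S\T\beta(t)=\varepsilon t^{-1}\cos\ln t$.

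Diagonalize $E_{SS}$ orthogonally. For a nonzero eigenvalue, the corresponding scalar equation has a solution that tends to zero. It is found by integrating forward if the eigenvalue is negative, and from infinity if it is positive. For the zero eigenvalue, take the solution $\varepsilon\sin\ln t$. This gives
\begin{equation}\label{osc}
x(t)=p+\varepsilon\sin(\ln t)\,k+o(1).
\end{equation}

It remains to choose $a_j$ and $a_l$. For small $\varepsilon$ and large $t_0$, the curve $x(t)$, $t\ge t_0$, lies in the cube. On it, $g_j$ and $g_l$ are bounded away from zero and have the signs given by (\ref{signs}). For $i\in\{j,l\}$, the derivative $\dot x_i$ has the sign of $g_i$, and $|\dot x_i|$ lies between two positive multiples of $t^{-2}$. Also $\ddot x_i=O(t^{-3})$. We can thus define
\[
a_i(x_i(t))=\dot x_i(t)/g_i(x(t))>0,\qquad t\ge t_0 .
\]
The time derivative of the right side is $O(|\dot x_i|)$, so $a_i$ is Lipschitz. Its values are at most one if $t_0$ is large. Extend $a_i$ by constants to $[-1,1]$. Then $x(t_0+\cdot)$ is a trajectory, and by (\ref{osc}) it does not converge.
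\end{IEEEproof}

\begin{corollary}\label{cor1}
If $E$ is nonsingular, then every trajectory converges for all Lipschitz susceptibilities if and only if $|J|\le1$ for every resonant set. For any $E$, every trajectory converges if $N\le3$, if $E$ is negative semidefinite, or if all principal minors of $E$ are nonzero.
\end{corollary}

\begin{IEEEproof}
If $E$ is nonsingular, the rank in (\ref{rank}) is $|S|+|J|$. A resonant set has at least two elements, so $N\le3$ implies $|J|\le1$. If $E$ is semidefinite, then $k\T Ek=0$ implies $J=\varnothing$. In the last case there is no resonant set.
\end{IEEEproof}

Thus a continuum of equilibria does not by itself permit oscillation. What is needed is a group with no restoring force and two outside agents who can keep pulling it in opposite directions.

\subsection{Stubborn Positives and Stubborn Extremists Scenarios}

The profiles $\frac12(1-s)$ and $1-s^2$ satisfy the integral condition. This alone gives convergence, on every network and with no further regularity.

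\begin{theorem}\label{thm2}
If every $a_i$ satisfies the integral condition, then every trajectory of (\ref{model}) converges.
\end{theorem}

\begin{IEEEproof}
Suppose not, and apply Lemma~\ref{lem1} with $\mathcal O=\Omega$. Frozen agents contribute nothing to (\ref{push}). Let $j\in M$ be nonfrozen. Then $p_j$ is an endpoint of $\mathcal I_j$ with $a_j(p_j)=0$. On $[s_n,t_n]$ the opinion $x_j$ is monotone, $|\dot x_j|\ge\delta a_j(x_j)$, and $|x_j-p_j|\le\varepsilon_n$ with $\varepsilon_n\to0$. Hence
\[
\int_{s_n}^{t_n}|x_j-p_j|\,dt\le\frac1\delta\int_{\{s\in\mathcal I_j\,\mid\,|s-p_j|\le\varepsilon_n\}}\frac{|s-p_j|}{a_j(s)}\,ds .
\]
The right side tends to zero by (\ref{int}). This contradicts (\ref{push}).
\end{IEEEproof}

\subsection{Stubborn Neutrals Scenario}

The profile $s^2$ fails the integral condition. Nevertheless, stubbornness at the neutral opinion alone never prevents convergence, however fast the susceptibilities vanish there.

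\begin{theorem}\label{thm3}
If $a_i(s)>0$ for all $i$ and all $s\ne0$, then every trajectory of (\ref{model}) converges.
\end{theorem}

\begin{IEEEproof}
Suppose that $x(t)$ does not converge. Frozen agents have opinion zero. For every other agent, $\mathcal I_i$ is $(0,1]$, $[-1,0)$ or $[-1,1]$.

\emph{Step 1: A potential and its divergences.} For nonfrozen $i$, let
\[
H_i(s)=\int_{x_i(0)}^s\frac{u}{a_i(u)}\,du .
\]
This is a continuous map from the closure of $\mathcal I_i$ to $[-\infty,\infty)$. Let $T=\{i\mid H_i(0)=-\infty\}$, and let $T_0$ be maximal among the sets $T\cap\supp z$ with $z\in\Omega$. Let $W$ be the set of nonfrozen agents outside $T\setminus T_0$, and put
\[
\Phi(x)=\sum_{i\in W}H_i(x_i),\quad
\mathcal O=\{z\in\Omega\mid\Phi(z)>-\infty\}.
\]
The set $\mathcal O$ is nonempty and relatively open in $\Omega$. Each $z\in\mathcal O$ is nonzero at every index of $T_0$, so the maximality of $T_0$ gives $\supp z\subset W$.

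For $z\in\mathcal O$, define
\[
D_z(x)=\sum_{i\in W}\int_{z_i}^{x_i}\frac{s-z_i}{a_i(s)}\,ds .
\]
This function is continuous with values in $[0,\infty]$, and $D_z(z)=0$. Since $a_i\le1$,
\begin{equation}\label{Dlow}
D_z(x)\ge\tfrac12\|x_W-z_W\|^2 .
\end{equation}
Along the trajectory, $\Phi-D_z$ equals $Y_z$ plus a constant. Therefore
\begin{equation}\label{second}
\frac{d^2}{dt^2}(\Phi-D_z)=\sum_{j=1}^Na_j(x_j)\,g_j(z)\,g_j(x).
\end{equation}

Apply Lemma~\ref{lem1} to $\mathcal O$. Take $r<1$ so small that $\Phi>\Phi(p)-1$ wherever it is defined on $\mathcal B$.

\emph{Step 2: A bounded convex function of time.} The set
\[
\Omega'=\{z\in\Omega\mid\Phi(z)\ge\Phi(p)-2\}\subset\mathcal O
\]
is compact. For each $z\in\Omega'$, choose $r_z\in(0,r/2)$ such that $g_j(z)g_j(x)\ge0$ for all $j$ whenever $\|x-z\|\le r_z$. Put $\kappa_z=r_z^2/4$. The open sets $\{D_z<\kappa_z\}$ cover $\Omega'$. Take a finite subcover, indexed by $\mathcal Z\subset\Omega'$, and define
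\begin{align*}
\phi_z(t)&=\Phi(x(t))-D_z(x(t))+\kappa_z,\\
V(t)&=\max\Big\{\Phi(p)-1,\ \max_{z\in\mathcal Z}\phi_z(t)\Big\}.
\end{align*}

Let $\mathcal T=\{t\mid\Phi(x(t))\ge\Phi(p)-2\}$. As $t\to\infty$ within $\mathcal T$, $x(t)$ approaches $\Omega'$. Hence $x_i(t)\to0$ along $\mathcal T$ for $i\notin W$. By the covering property,
\begin{equation}\label{above}
V(t)>\Phi(x(t))\quad\text{for all large }t\in\mathcal T .
\end{equation}

Call $z\in\mathcal Z$ \emph{active} at $t$ if $\phi_z(t)=V(t)$. In that case $t\in\mathcal T$, because $\kappa_z<1$. For large $t$, (\ref{above}) then gives $D_z(x(t))<\kappa_z$. Together with (\ref{Dlow}), this yields
\begin{equation}\label{close}
\|x(t)-z\|<r_z\quad\text{if $z$ is active at a large time $t$}.
\end{equation}
By (\ref{second}), $\phi_z$ is convex near every such time.

Near any given time, $V$ is the maximum of those functions in its definition that attain the maximum at that time. So $V$ is locally convex for large $t$, and hence convex on a half-line. It is also bounded. Consequently $V$ is eventually nonincreasing and has a finite limit. If $z$ is active at $t$, then $\dot\phi_z(t)$ is a subgradient of $V$ at $t$, and so
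\begin{equation}\label{slope}
0\ge t\,\dot\phi_z(t)\ge2\big(V(t)-V(t/2)\big)\to0 .
\end{equation}

\emph{Step 3: The crossings are slow.} We claim that $t_n/s_n\to\infty$. Otherwise, pass to a subsequence on which the ratio is bounded. For large $n$, both $s_n$ and $t_n$ lie in $\mathcal T$, and $V(s_n)>\Phi(p)-1$ by (\ref{above}). Along a further subsequence, one fixed $z$ is therefore active at every $s_n$. By (\ref{close}), $\|z-p\|<r/2$.

Lemma~\ref{lem1} shows that $M(z)=M$, and that $g_j(z)$ and $g_j(x)$ have the same sign for $j\in M$ and $x\in\mathcal B$. By (\ref{second}), $\phi_z$ is convex on all of $[s_n,t_n]$. Using (\ref{slope}), the monotonicity of $V$ and (\ref{above}), we obtain
\begin{align*}
\phi_z(t_n)&\ge V(s_n)+\dot\phi_z(s_n)(t_n-s_n)\\
&\ge V(t_n)-o(1)\ge\Phi(x(t_n))-o(1).
\end{align*}
Thus $D_z(q)\le\kappa_z$. Both $q$ and $z$ are supported in $W$, so (\ref{Dlow}) gives $\|q-z\|<r/2$. This contradicts $\|q-p\|=r$ and proves the claim.

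\emph{Step 4: Slow crossings are impossible.} Let $j\in M$ be nonfrozen. Then $p_j=0$ and $x_j(t)$ has a fixed sign, say positive; the other case is symmetric. We have $|y_j(t)|\le Ct$ for a constant $C$, and $y_j(t_n)<0$ for large $n$. If $g_j(p)>0$, then
\[
0>y_j(t_n)\ge-Cs_n+\delta(t_n-s_n),
\]
contrary to Step 3. Hence $g_j(p)x_j(t)\le0$ for all $j$ and $t$. Since $\supp p\subset U$, (\ref{Y}) gives
\[
\dot Y_p=-\sum_{j\in M}|g_j(p)|\,|x_j|,
\]
and $Y_p(s_n)$ is bounded. Therefore $\int_0^\infty\sum_{j\in M}|x_j|\,dt<\infty$. As $p_j=0$ for all $j\in M$, this contradicts (\ref{push}).
\end{IEEEproof}

\subsection{The Exact Condition on the Susceptibility}

We now show that the last two theorems account for all safe profiles.

\begin{theorem}\label{thm4}
A Lipschitz profile $a:[-1,1]\to[0,1]$ is safe if and only if it satisfies the integral condition or is positive at every $s\ne0$.

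If neither alternative holds, there is a five-agent network with the following property. For every $\varepsilon\in(0,1)$, it has a nonconvergent trajectory for some susceptibilities with $(1-\varepsilon)a\le a_i\le(1+\varepsilon)a$.
\end{theorem}

\begin{IEEEproof}
Both alternatives pass to comparable profiles, so sufficiency follows from Theorems~\ref{thm2} and~\ref{thm3}.

Suppose that neither holds. Then (\ref{int}) fails at an endpoint $e$ of some component $\mathcal I$, and $a(e')=0$ for some $e'\ne0$, possibly equal to $e$. Let $\nu=\pm1$ be the sign of $s-e$ on $\mathcal I$, and fix $u_0\in\mathcal I\cap(-1,1)$.

\emph{The network.} Take all $\sigma_i=1$, and
\[
b_{12}=b_{13}=b_{23}=1,\qquad b_{14}=b_{24}=-1,
\]
\[
b_{35}=\frac{e-\nu-2u_0}{e'},\qquad b_{45}=\frac{e-\nu+2u_0}{e'},
\]
with no other edges. Set $a_1=a_2=a_5=a$. We look for a trajectory with $x_5\equiv e'$ and $x_1=x_2=u$. For such states,
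\begin{align}
g_1=g_2&=x_3-x_4,\notag\\
g_3&=-\nu-(x_3-e)+2(u-u_0),\label{g34}\\
g_4&=-\nu-(x_4-e)-2(u-u_0).\notag
\end{align}

\emph{The trajectory.} Fix a small $\eta>0$. Let $w$ solve $\dot w=-\nu a(w)$ with $w(0)=e+\nu\eta$. The distance $\xi=|w-e|$ decreases to zero, and the failure of (\ref{int}) means that $\int_0^\infty\xi\,dt=\infty$. Integration over level sets shows that, for $\tau\ge0$ and $0<\alpha<\alpha'$,
\begin{multline}\label{layer}
\int_0^\infty\big(\xi(\tau+\alpha s)-\xi(\tau+\alpha's)\big)\,ds\\
=\Big(\frac1\alpha-\frac1{\alpha'}\Big)\int_\tau^\infty\xi\,dt=\infty .
\end{multline}

We put $x_4(t)=w(t)$ and $x_3(t)=w(t+\theta(t))$, where $\theta$ is built on consecutive intervals. Start with $\tau_0=0$. On $[\tau_n,\tau_n+\ell]$, let
\[
\theta(t)=(-1)^n\eta\,(t-\tau_n)\Big(1-\frac{t-\tau_n}{\ell}\Big).
\]
The integral of $|x_3-x_4|$ over this interval is continuous in $\ell$ and tends to zero as $\ell\to0$. By Fatou's lemma and (\ref{layer}), it tends to infinity as $\ell\to\infty$. Choose $\ell$ so that the integral equals $\eta$, and set $\tau_{n+1}=\tau_n+\ell$. The integrand is at most $\eta$, so $\ell\ge1$. The resulting function $\theta$ is continuously differentiable, with $|\dot\theta|\le\eta$ and $|\ddot\theta|\le2\eta$ almost everywhere.

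The difference $x_3-x_4$ has one sign on each interval, and the signs alternate. Let $u$ solve $\dot u=a(u)(x_3-x_4)$ with $u(0)=u_0$. Then
\[
\int_{u_0}^{u(t)}\frac{ds}{a(s)}=\int_0^t(x_3-x_4)\,dt'.
\]
The right side moves back and forth between $0$ and $-\nu\eta$. For small $\eta$, $u$ therefore stays in $\mathcal I\cap(-1,1)$, satisfies $|u-u_0|\le\eta$, and does not converge.

\emph{The susceptibilities.} By (\ref{g34}), $|g_i+\nu|\le3\eta$ along this curve for $i=3,4$. The opinions $x_3$ and $x_4$ are strictly monotone, so we may define $a_i(x_i(t))=h_i(t)\,a(x_i(t))$, where
\[
h_3=(1+\dot\theta)/|g_3|,\qquad h_4=1/|g_4| .
\]
With this choice, (\ref{model}) holds for all five agents. The factors $h_i$ equal $1+O(\eta)$ and are Lipschitz in time. Since $a(x_i)\le2|\dot x_i|$, the time derivative of $h_i\,a(x_i)$ is $O(|\dot x_i|)$. Hence $a_i$ is Lipschitz between $e$ and $e+\nu\eta$.

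Interpolate the factor linearly to one between $e+\nu\eta$ and $e+2\nu\eta$, and put $a_i=a$ elsewhere. For small $\eta$, the function $a_i$ takes values in $[0,1]$ and lies between $(1-\varepsilon)a$ and $(1+\varepsilon)a$.
\end{IEEEproof}

\begin{corollary}\label{cor2}
Let $a(s)=\kappa|s|^\alpha(1-s)^\beta(1+s)^\gamma$, with exponents in $\{0\}\cup[1,\infty)$ and $\kappa>0$ such that $a\le1$. Then $a$ is safe if and only if $\max\{\alpha,\beta,\gamma\}<2$ or $\beta=\gamma=0$. In particular, the stubborn positives, stubborn neutrals and stubborn extremists profiles are safe.
\end{corollary}

Safety is not preserved when scenarios are combined. The profiles $s^2$ and $1-s^2$ are safe, but their product is not.

\subsection{Unanimity Beyond the Stability Boundary}

This subsection identifies the limit when one mode is unstable. An opinion vector is \emph{unanimous} if all its entries have the same strict sign.

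\begin{theorem}\label{thm5}
Suppose that $E$ is nonsingular and has exactly one positive eigenvalue. Suppose also that each $a_i$ is positive on $(-1,1)$ and vanishes at $\pm1$.
\begin{enumerate}[1)]
\item The energy $f$ has exactly two maximizers $\pm x^*$ on $[-1,1]^N$. Every solution starting in $(-1,1)^N$ converges to $0$, $x^*$ or $-x^*$, and almost every one converges to $x^*$ or $-x^*$.
\item If $\sigma_i\le\sum_jb_{ij}$ for all $i$, then $x^*=\pm\mathbf 1$.
\item If $B$ is eventually positive and all $\sigma_i$ equal $\sigma$, then, up to sign, $x^*\to v_r/\|v_r\|_\infty$ as $\sigma\uparrow\rho(B)$. In particular, $x^*$ is unanimous when $\sigma$ is sufficiently close to $\rho(B)$ from below.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The open cube is invariant. The nonnegative function $\sum_i\int_0^{x_i}s\,ds/a_i(s)$ has time derivative $2f$, so $f^*\ge0$.

Suppose that a solution does not converge, and take $p$ and $k=q-p$ from Lemma~\ref{lem1}. Then $k\T Ek=k\T Ep=0$ and $p\T Ep\ge0$. By Lemma~\ref{lem4}, $p$ is a multiple of $k$, so $\supp p\subset U$. But $|p_i|=1$ for $i\notin U$. Hence $U$ contains all agents and $Ek=0$, which is impossible.

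Let $p$ now denote the limit of a solution. If $g_i(p)\ne0$, then $y_i$ diverges with the sign of $g_i(p)$, and $p_i$ equals that sign. Therefore
\begin{equation}\label{kkt}
|z\T Ep|\le\|Ep\|_1=p\T Ep\quad\text{for all }z\in[-1,1]^N .
\end{equation}
Every maximizer of $f$ also satisfies (\ref{kkt}). Fix a maximizer $x^*$, and let $p\ne0$ be any point of the cube that satisfies (\ref{kkt}). Then $p\T Ep>0$, and Lemma~\ref{lem4} gives
\begin{align*}
(p\T Ex^*)^2&\ge(p\T Ep)\big((x^*)\T Ex^*\big)\\
&\ge(p\T Ep)^2\ge(p\T Ex^*)^2 .
\end{align*}
Equality holds throughout, so $p=\pm x^*$.

At the origin, the linear part $\diag\{a_i(0)\}E$ is hyperbolic with one positive eigenvalue. The remainder has Lipschitz constant $O(r)$ on the ball of radius $r$. By the Lipschitz stable manifold theorem \cite[Ch.~5]{shub}, the points whose orbits stay near the origin lie on a Lipschitz graph of dimension $N-1$. The flow maps are bi-Lipschitz, so the initial states attracted to the origin form a null set.

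2) The hypothesis says that $E\mathbf 1\ge0$. Hence $p=\mathbf 1$ satisfies (\ref{kkt}).

3) We have $\|x^*\|_\infty=1$ and $(x^*)\T Bx^*>\sigma\|x^*\|^2$. As $\sigma\uparrow\rho(B)$, every limit point of $x^*$ maximizes the Rayleigh quotient of $B$. It is therefore a multiple of $v_r$.
\end{IEEEproof}

For a common forgetting factor, part 1) covers every $\sigma>0$ strictly between the two largest eigenvalues of $B$. Neither the rank condition nor the integral condition is needed. The use of a form with one positive eigenvalue to obtain uniqueness goes back to Kingman \cite{kingman}. The second eigenvalue plays a related role for cooperative networks with sigmoidal interactions in \cite{fontan}.

\subsection{Further Discussion}

\begin{remark}
If all $a_i$ vanish at $\pm1$, every solution that starts in the cube is a trajectory. Otherwise solutions can leave the cube, and staying in it is a hypothesis. When the susceptibilities are defined on a larger interval, rescaling opinions and time shows that the convergence statements of Theorems~\ref{thm1}--\ref{thm3} cover all bounded solutions, with the hypotheses read on that interval.
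\end{remark}

\begin{remark}
Theorems~\ref{thm1}--\ref{thm3} also apply to a directed network for which $\Gamma B$ is symmetric, where $\Gamma=\diag\{\gamma_1,\dots,\gamma_N\}$ is positive. Replace $E$ by $\Gamma E$ and $a_i$ by $a_i/\gamma_i$, and rescale time. Undirected graphs with positively normalized rows are of this kind.
\end{remark}

\begin{remark}
For rational data, deciding convergence for all susceptibilities is coNP-complete. A resonant set that violates (\ref{rank}) certifies a negative answer. For hardness, take an instance of \textsc{Partition} with positive integers $n_i<K$ of sum $2K$. Let $B=\mathbf 1\mathbf 1\T-I$ and $\sigma_i=K/n_i-1$. Then $E_{SS}$ is singular exactly when $\sum_{i\in S}n_i=K$, so $E$ itself is nonsingular. Any such $S$ is resonant, and $J$ is its complement, which has at least two elements. Corollary~\ref{cor1} completes the reduction.
\end{remark}

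\begin{remark}
Theorem~\ref{thm4} classifies profiles up to comparability. For an unsafe profile such as $(1-s^2)^2$, it shows that an arbitrarily small relative change can destroy convergence. It does not decide what happens when every agent has exactly that profile.
\end{remark}

\section{Illustrative Examples}\label{sec4}

\begin{example}
Consider the path with $b_{13}=b_{24}=1$, $b_{12}=-1$ and a common forgetting factor $\sigma$. Only a resonant set with two elements can violate (\ref{rank}), and such a set exists only for $\sigma=1$. At that value, $\det E=-1$ and $S=\{1,2\}$ is resonant, with
\[
k=[1\ {-1}\ 0\ 0]\T,\qquad Ek=[0\ 0\ 1\ {-1}]\T .
\]
By Theorem~\ref{thm1}, this network is convergent for all Lipschitz susceptibilities if and only if $\sigma\ne1$. In the oscillation at $\sigma=1$, the two outer agents converge monotonically, while the disagreement between the two inner agents varies forever. By Corollary~\ref{cor1}, no smaller example exists.
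\end{example}

\begin{example}
Let $N\ge8$ be even, and split the agents into pairs of rivals. Give weight $-1$ to the edge inside each pair and weight $1$ to all other edges. The eigenvalues of $B$ are $N-3$, $1$ and $-3$. The largest is simple, with eigenvector $\mathbf 1$.

For a common forgetting factor, the assumptions of \cite{zhai} require $\sigma\ge N-3$. Theorem~\ref{thm5} shows that stubborn extremists converge to $\pm\mathbf 1$ from almost every initial state whenever $1<\sigma<N-3$.

The lower bound cannot be improved. Let $z\in\{-1,1\}^N$ give opposite opinions to the rivals in each pair. Then $Ez=(1-\sigma)z$. For $\sigma<1$, every coordinate of a nearby state is pushed toward $z$, so this divided state attracts an open set.
\end{example}

\section{Conclusion}\label{sec5}

For undirected signed networks, we have removed the eigenvalue restriction of \cite{zhai} from the convergence problem for solutions that stay in the opinion cube. A rank condition describes exactly the networks that are convergent for all Lipschitz susceptibilities. An integral test, together with the family of stubborn neutrals, describes exactly the safe profiles. For stubborn extremists and a nonsingular system matrix with one unstable mode, we have also determined the possible limits and given conditions for unanimity. General directed networks are not covered. It also remains open whether real-analytic susceptibilities give convergence on every undirected network.

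\appendices
\section{Some Facts About Symmetric Matrices}

\begin{lemma}\label{lem2}
For any index set $U$, the space $\ker E_{UU}$ has a basis in which each vector is supported in a resonant set $S\subset U$ and spans $\ker E_{SS}$.
\end{lemma}

\begin{IEEEproof}
Let $R\subset U$ index a basis of the columns of $E_{UU}$. By symmetry, $E_{RR}$ is nonsingular. For each $i\in U\setminus R$, there is a null vector of $E_{UU}$ supported in $S=R\cup\{i\}$ whose $i$th entry is one. These vectors form a basis of the kernel, and each $E_{SS}$ has rank $|S|-1$.
\end{IEEEproof}

\begin{lemma}\label{lem3}
Let $S$ be resonant, $c=Ek$ and $J=\supp c$. Then (\ref{rank}) holds if and only if $g_j(z)/c_j=g_l(z)/c_l$ for all $j,l\in J$ and all $z$ with $g_S(z)=0$.
\end{lemma}

\begin{IEEEproof}
Both statements hold if $J=\varnothing$. Otherwise the rows of $E_{S\bullet}$ are independent, since a dependency would be a multiple of $k$ annihilated by $E$. The rank in (\ref{rank}) is then $|S|$ plus the dimension of $\{g_J(z)\mid g_S(z)=0\}$. This space contains $g_J(k)=c_J\ne0$. Hence (\ref{rank}) holds exactly when $c_J$ spans it.
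\end{IEEEproof}

\begin{lemma}\label{lem4}
Let $E$ be nonsingular with exactly one positive eigenvalue. A subspace on which $z\T Ez\ge0$ has dimension at most one. If $p\T Ep>0$ and $z\T Ez>0$, then $(p\T Ez)^2\ge(p\T Ep)(z\T Ez)$, with equality only if $p$ and $z$ are parallel.
\end{lemma}

\begin{IEEEproof}
The form is negative definite on a hyperplane, which proves the first claim. If $p$ and $z$ were independent with $(p\T Ez)^2\le(p\T Ep)(z\T Ez)$, the form would be nonnegative on their span.
\end{IEEEproof}

\end{document}
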